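# Asynchronous Kaczmarz with Single-Word Updates: Acceleration and Optimal Dependence on the Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a lock-free algorithm for an $m\times n$ system $Ax=b$. Each iteration computes one sparse inner product and changes one word of a shared vector, and half of that change is taken back after a random time. With inconsistent reads and delays up to $\tau$, the number of iterations per digit of accuracy is
$$O\Big(m+n+\frac{\sqrt{m+n}\,\|A\|_F+\tau\sqrt{\lambda_{\max}}}{\sqrt{\lambda_{\min}}}\Big),$$
where $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme nonzero eigenvalues of $A^TA$. For nonsingular systems with unit rows, this matches serial accelerated Kaczmarz for all delays up to order $m/\sqrt{\lambda_{\max}}$. The rate is optimal among row- and column-action methods that sample by norms. The analysis also covers inconsistent systems and nonlinear monotone equations.

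## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ be a large sparse matrix with rows $a_i^T$ and columns $\bar a_t$. Our goal is to solve
$$Ax=b,\tag{1}$$
in the least-squares sense if necessary, on processors that share memory and do not wait for each other.

Suppose for now that (1) is consistent and that each row has unit norm and at most $\mu$ nonzeros. The randomized Kaczmarz method (RK) repeats the step $x\leftarrow x-(a_i^Tx-b_i)a_i$ with random $i$. It needs $O(m/\lambda_{\min})$ iterations per digit [Strohmer and Vershynin 2009], and acceleration lowers this to $O(m/\sqrt{\lambda_{\min}})$ [Lee and Sidford 2013; Liu and Wright 2013]. A step changes up to $\mu$ words, so it is not an atomic operation.

Liu, Wright and Sridhar [2014] obtained a lock-free method, AsyRK, by writing one randomly chosen component of the step. Their bound is $O(\mu m/\lambda_{\min})$ iterations per digit, for consistent reads and delays $\tau=O(m/\lambda_{\max})$. This leaves two questions. Must a method that computes one sparse inner product and changes one word lose a factor $\mu$? How much delay can such a method tolerate?

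We show that the factor $\mu$ can be removed, that the accelerated rate can be attained, and that the admissible delay can be raised to order $m/\sqrt{\lambda_{\max}}$, all by one algorithm. It has a single loop and no barriers, and its rate contains no logarithmic losses.

Two ideas are involved. First, we replace (1) by the equation $F(z)=0$, where $z=(x,y)\in\mathbb R^{n+m}$, $\zeta>0$, and
$$F(x,y)=\begin{bmatrix}A^Ty\\ \zeta y-Ax+b\end{bmatrix}.\tag{2}$$
A component of $F$ costs one row or column inner product. A row operation deposits its residual in the single word $y_i$, and column operations later carry it into $x$.

The operator (2) is monotone but nearly skew-symmetric, so sampling errors and stale reads excite oscillations that are only weakly damped. The second idea supplies the damping. Every update is twice as long as it should be, and the excess is *retracted* after a random lifetime. Lifetimes of order $\tau$ absorb the effect of delays, lifetimes of order $m+n$ absorb the sampling error, and rarer intermediate lifetimes damp the frequencies in between. The proof does not use linearity, so we give it for general $F$.

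Section 2 discusses earlier work, and Section 3 defines the algorithm. Section 4 states the convergence results and the lower bound, which are compared with known rates in Section 5. Section 6 gives two extensions and Section 7 concludes. Proofs are in Appendix A.

### Notation and Assumption

- $\|\cdot\|$ is the Euclidean or spectral norm, and $\|z\|_B^2=z^TBz$ for positive semidefinite $B$.
- $e_i$ is the $i$th coordinate vector, and $\mathbf 1[\cdot]$ is an indicator.
- $\mu$ and $\nu$ are the largest numbers of nonzeros in a row and in a column of $A\neq0$.
- $\lambda_{\min}$ and $\lambda_{\max}$ are the smallest nonzero and the largest eigenvalue of $A^TA$.
- $A^+$ is the pseudoinverse, and $X^*$ is the set of least-squares solutions of (1).

**Assumption 1.** The map $F:\mathbb R^N\to\mathbb R^N$ has a zero $z^*$ and satisfies the following for all $z,z'$.

- (a) $\langle F(z)-F(z'),z-z'\rangle\ge0$.
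- (b) $\|F(z)-F(z')\|\le\|z-z'\|_Q$ for a positive semidefinite $Q$. We put
$$L=(\operatorname{tr}Q/N)^{1/2},\qquad \Lambda=\|Q\|^{1/2},$$
so that $L\le\Lambda\le\sqrt N L$.
- (c) $\langle F(z),H(z-z^*)\rangle\ge\sigma\|z-z^*\|_H^2$ for some $\sigma\in(0,L]$ and a symmetric matrix $0\preceq H\preceq I$. Here $\|f\|_H^2\ge\|f\|^2/3$ for every $f$ in the span of the values of $F$.

If $F$ is $\sigma$-strongly monotone and satisfies (b), then (a) and (c) hold with $H=I$. General $H$ is allowed in order to cover (2). For an affine map with matrix $\tilde A$, we may take $Q=\tilde A^T\tilde A$, and $L$ is then the root mean square of the singular values of $\tilde A$.

## 2 Related Work

The shared-memory model comes from Hogwild! [Niu et al. 2011]. Avron et al. [2015] analyzed randomized Gauss–Seidel in this model, and Liu et al. [2013] analyzed coordinate descent (AsySCD). Cheung et al. [2018] removed the assumption that delays are independent of the sampled coordinates. Carson and Ma [2026] treat shared and distributed memory together, and Coleman [2026] studies adaptive row selection in asynchronous RK. These methods are not accelerated. The accelerated method of Hannah et al. [2018] admits delays of order at most the square root of the dimension. Applied to the dual of (1) in Kaczmarz form, it still writes a whole row per iteration.

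Several serial methods sample both rows and columns. The methods of Zouzias and Freris [2013], Razaviyayn et al. [2019] and Du and Sun [2019] have unaccelerated rates. The closest to ours is that of Yu et al. [2015], which updates one primal and one dual coordinate with a one-step extrapolation. For a bilinear problem that is $\zeta$-strongly convex and concave, its bound is $O(m+n+mn\max_{i,t}|A_{it}|/\zeta)$ iterations per digit. For square $A$ the last term is at least $n\|A\|_F/\zeta$, whereas ours is $\sqrt n\|A\|_F/\zeta$.

Serial coordinate methods for monotone operators are given by Kotsalis et al. [2022], Song and Diakonikolas [2021] and Diakonikolas [2024]. Assumption 1(b) follows from the matrix Lipschitz condition of Song and Diakonikolas by summing over coordinates. The asynchronous theory of Peng et al. [2016] and Feyzmahdavian and Johansson [2021] requires a nonexpansive or contractive map. For nearly skew $F$, the map $I-\alpha F$ has this property only when $\alpha=O(\sigma/\Lambda^2)$.

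We borrow several ideas.

- The augmented system, with $\zeta$ of the order of the smallest singular value, goes back to Björck [1967]. It also appears in Section 7 of Liu, Wright and Sridhar [2014].
- A double step, half of which is undone one iteration later, is the optimistic method of Popov [1980]. Hsieh et al. [2020] showed that under delays the optimistic step should be on a larger scale than the ordinary one.
- Comparison with an idealized trajectory follows Mania et al. [2017].
- Combining monotonicity with a positive convolution kernel is classical in feedback stability [Zames and Falb 1968] and in Volterra equations [Gripenberg et al. 1990].

The new ingredients here are the random multiscale lifetime and the estimate it yields, Lemma 7.

## 3 Algorithm

Let $c\in(0,1/2]$ be the absolute constant of Theorem 1, and let the integer $\tau\ge1$ bound the delays. Coordinates are sampled with probabilities
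$$p_i=\frac1{2N}+\frac{Q_{ii}}{2\operatorname{tr}Q}.$$
Let $h_0$ and $T$ be the smallest powers of two with $h_0\ge\tau/c$ and $T\ge(N+\tau)/c$. On $\mathcal H=\{h_0,2h_0,4h_0,\dots,T\}$ define probabilities
$$q_h=\frac1Z\Big[(h/T)^{1/4}+(h_0/h)^{1/4}\Big].\tag{3}$$
The normalizing constant satisfies $1\le Z\le 2/(1-2^{-1/4})<13$. A *lifetime* $\ell$ is drawn by choosing $h$ from (3) and then choosing $\ell\in\{1,2,\dots\}$ from the geometric distribution with mean $h$.

> **Algorithm 1** (AsyRK-R: asynchronous updates with retraction). The shared vector $z$ starts at $z_0$. The threads jointly perform iterations $j=0,\dots,J-1$, each as follows.
>
> 1. Draw a coordinate $i(j)$ from $p$ and a lifetime $\ell(j)$, independently of each other and of the past.
> 2. Read the components of $z$ that $F_{i(j)}$ needs. With $\hat z_j$ denoting the vector read, set $d_j=F_{i(j)}(\hat z_j)\,e_{i(j)}/p_{i(j)}$.
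> 3. *Update:* atomically add $-2\gamma d_j$ to $z$.
> 4. *Retraction:* schedule the atomic addition of $\gamma d_j$ to $z$ for $\ell(j)$ iterations later.
>
> At the end, perform all outstanding retractions and return
> $$z_J=z_0-\gamma\sum_{s<J}d_s.\tag{4}$$

An iteration thus writes twice to one word of $z$. The expected number of outstanding retractions is $O(N+\tau)$. When $F$ is given by (2), an iteration reads $O(\mu+\nu)$ words.

Iterations are numbered in the order in which their updates are written. We model the reads by
$$\hat z_j=z_0-\gamma\sum_{s<j}w_{j,s}d_s,\qquad w_{j,s}=2U(j,s)-R(j,s,\ell(s)).\tag{5}$$
The functions $U$ and $R$ take values in $\{0,1\}$ and record whether read $j$ sees update $s$ and its retraction. They are arbitrary, subject to
$$U(j,s)=\begin{cases}0,&j\le s,\\1,&j>s+\tau,\end{cases}\qquad
R(j,s,\ell)=\begin{cases}0,&j\le s+\ell,\\1,&j>s+\ell+\tau.\end{cases}\tag{6}$$
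A read may therefore miss any subset of the recent operations, and $\hat z_j$ need never have existed in memory. As in the analysis of AsyRK, the schedule does not depend on the sampled coordinates: $U$ and $R$ are fixed in advance. Section 6 shows how to enforce this.

## 4 Main Results

The central result is that the steplength need only pay for sampling and for delay additively.

**Theorem 1.** *There is an absolute constant $c\in(0,1/2]$ with the following property. Suppose that Assumption 1 holds, that the reads obey (5) and (6), and that*
$$0<\gamma\le\frac{c^2}{2(NL+\tau\Lambda)}.\tag{7}$$
*Then for every $J\ge1$,*
$$\mathbb E\|z_J-z^*\|_H^2\le\Big(1+\frac{\gamma\sigma}2\Big)^{1-J}\Big(\|z_0-z^*\|_H^2+\frac{\|F(z_0)\|^2}{L^2}\Big).\tag{8}$$

With the largest admissible $\gamma$, a digit of accuracy costs $O((NL+\tau\Lambda)/\sigma)$ evaluations of single components of $F$. Delays up to $NL/\Lambda$ change this bound by at most a factor of two. When $\tau$ is proportional to the number of processors, this means linear speedup on up to order $NL/\Lambda$ processors. That number lies between $\sqrt N$ and $N$ and does not depend on $\sigma$.

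For linear systems, no assumption on rank, consistency or row norms is needed.

**Corollary 2.** *Let $0<\zeta\le\sqrt{\lambda_{\min}}$ and $N=m+n$. Apply Algorithm 1 to (2) from $z_0=0$. Use the diagonal entries $\|\bar a_t\|^2+\zeta^2$ and $\|a_i\|^2+\zeta^2$ for $Q$, and the steplength*
$$\gamma=\frac{c^2}{2\big(\sqrt{2N}\|A\|_F+N\zeta+\tau\sqrt{5\lambda_{\max}}\big)}.$$
*Then the output $z_J=(x_J,y_J)$ satisfies*
$$\mathbb E\operatorname{dist}(x_J,X^*)^2\le\frac{6\|b\|^2}{\zeta^2}\Big(1+\frac{\gamma\zeta}4\Big)^{1-J}.\tag{9}$$

Taking $\zeta$ within a constant factor of $\sqrt{\lambda_{\min}}$ gives the bound in the abstract. A high-probability version follows.

**Theorem 3.** *In the setting of Corollary 2, let $b\ne0$, $\epsilon>0$ and $\eta\in(0,1)$. If*
$$J\ge1+\frac8{\gamma\zeta}\Big|\log\frac{6\|b\|^2}{\zeta^2\eta\epsilon}\Big|,$$
*then $\operatorname{dist}(x_J,X^*)^2\le\epsilon$ with probability at least $1-\eta$.*

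We turn to optimality. Regard the rows and columns of $A$ as the vertices of a bipartite graph, with an edge for each nonzero. A *sampling method* is any method that fits the following description.

- It has a set of *active* vertices, initially the rows with $b_i\neq0$.
- Each iteration draws a vertex independently from a fixed distribution. Rows of equal norm are equally likely, and so are columns of equal norm.
- If the iteration sees that this vertex or one of its neighbors is active, it may activate the vertex and all its neighbors.
- The output $x$ vanishes on inactive columns.

When started from zero, RK, its accelerated and extended variants, AsySCD, AsyRK and Algorithm 1 are sampling methods. The class allows whole-row writes and any number of auxiliary vectors. We say that a method runs *under delay $\tau$* if iteration $j$ sees only the work of iterations $s<j-\tau$.

**Theorem 4.** *Let $0<36\zeta\le\bar L\le\bar\Lambda$ and $0<\epsilon<1/16$. For all sufficiently large $n$ and every $\tau\ge1$, there is a nonsingular $n\times n$ system with*
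$$\lambda_{\min}=\zeta^2,\qquad\lambda_{\max}\le\bar\Lambda^2,\qquad\|A\|_F^2\le n\bar L^2,$$
*on which every sampling method under delay $\tau$ needs*
$$\Omega\Big(\frac{n\bar L+\tau\bar\Lambda}{\zeta}\log\frac1\epsilon\Big)$$
*iterations to reach $\mathbb E\|x-x^*\|^2\le\epsilon\|x^*\|^2$.*

On this class of systems, Corollary 2 gives $O((n\bar L+\tau\bar\Lambda)/\zeta)$ iterations per digit. Its rate is therefore optimal among sampling methods, up to an absolute constant.

## 5 Comparison

Table 1 considers a consistent system of full rank with unit rows. We assume that $m$ and $n$ are comparable, that $\mu$ and $\nu$ are comparable, and that the columns have comparable norms.

**Table 1.** Orders of magnitude of the guarantees. The last column gives the delay up to which the iteration bound holds.

| Method | Reads per iteration | Writes per iteration | Iterations per digit | Delay |
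|---|---|---|---|---|
| RK | $\mu$ | $\mu$ | $m/\lambda_{\min}$ | serial |
| Accelerated RK | $\mu$ | $\mu$ | $m/\sqrt{\lambda_{\min}}$ | serial |
| AsySCD on $A^TA$ | $\min\{\mu^2,n\}$ | 1 | $m/\lambda_{\min}$ | at most $\sqrt n$ |
| AsyRK | $\mu$ | 1 | $\mu m/\lambda_{\min}$ | $m/\lambda_{\max}$ |
| AsyRK-R | $\mu$ | 2 | $m/\sqrt{\lambda_{\min}}$ | $m/\sqrt{\lambda_{\max}}$ |

Since $\lambda_{\max}\ge1$ and $\lambda_{\min}=O(1)$ here, the last row is best in every column, up to constants.

Following Liu, Wright and Sridhar, we can estimate running time as total work divided by the admissible number of processors. With $\kappa=\lambda_{\max}/\lambda_{\min}$, the time per digit is $\mu^2\kappa$ for AsyRK. For AsyRK-R it is $\mu\sqrt\kappa$, the square root of that. If $m\gg n$, Corollary 2 still holds, but column products can cost much more than row products, so the arithmetic need not match that of accelerated RK.

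For strongly monotone equations, the extragradient method [Korpelevich 1976] uses $O(N\Lambda/\sigma)$ component evaluations in $O(\Lambda/\sigma)$ synchronized rounds per digit. With $\tau$ of order $NL/\Lambda$, Algorithm 1 uses $O(\Lambda/\sigma)$ delay periods, has no synchronization, and needs a factor $\Lambda/L$ fewer evaluations. This factor can be of order $\sqrt N$.

The serial bound of Diakonikolas [2024] is $O(N+(\sum_i\sqrt{L_i})^2/\sigma)$, where $L_i$ is the Lipschitz constant of $F_i$. For affine maps with equal row norms this is $N^2L/\sigma$, against $NL/\sigma$ here. That method handles constraints, which ours does not, and it can be better when the $L_i$ are very uneven.

## 6 Extensions

**Schedules that depend on the samples.** Let each iteration take its number from a counter when it starts. Assume only that iteration $s$ finishes before any iteration $j>s+\tau$ starts. The scheduler may know all the random choices.

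Store each update as a record $(s,\ell(s),d_s)$ attached to component $i(s)$. Let iteration $j$ compute the components it needs from (5), using
$$U(j,s)=\mathbf 1[j>s+\tau],\qquad R(j,s,\ell)=\mathbf 1[j>s+\ell+\tau].$$
Every record with a nonzero coefficient has already been stored. The computed values therefore do not depend on the schedule, and Theorem 1 applies unchanged.

Once an iteration numbered above $s+\ell(s)+2\tau$ has started, record $s$ has coefficient 1 for all remaining readers and can be merged into a base value. When iteration $j$ starts, the expected number of records on component $i$ that cannot yet be merged is $O(p_iT)$. This is $O(1)$ if $\tau\le N$ and $Q_{ii}=O(L^2)$.

**Minimum-norm solutions.** For a consistent system, use $F(x,y)=(\zeta x-A^Ty,\ Ax-b)$. Its linear part is that of (2), with $A$ transposed and the two blocks exchanged. Its values lie in $\mathbb R^n\times\operatorname{range}(A)$, and its zeros have $x=A^+b$. The verification of Assumption 1 in the proof of Corollary 2 therefore applies, and $\|\cdot\|_H$ now controls the whole error in $x$. Thus $x_J$ converges to the minimum-norm solution at the same rate.

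## 7 Conclusion

Single-word updates and bounded asynchrony are compatible with the accelerated Kaczmarz rate. Sampling and delay contribute additively to the iteration count, and neither contribution can be reduced within the class of sampling methods. The algorithm needs access to both rows and columns, upper bounds on $\tau$ and $\lambda_{\max}$, and a lower bound on $\lambda_{\min}$. We have not optimized the constant $c$, and we make no claim about practical performance.

## Appendix A: Proofs

### Proof of Theorem 1

We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$ that **does not depend on** $c\in(0,1/2]$. The value of $c$ is fixed at the end. Put $\rho=1+\gamma\sigma/2$. The definitions of $h_0$ and $T$, the bound (7), and $\sigma\le L\le\Lambda$ give
$$\frac\tau{h_0}\le c,\qquad\frac NT\le c,\qquad\gamma TL\le c,\qquad\gamma h_0\Lambda\le c,\qquad(\rho-1)T\le\frac c2.\tag{10}$$
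In particular, $\rho^k\le2$ for $k\le2T$.

For $h\in\mathcal H$ we have $\rho(1-1/h)\le1-1/(2h)$. Summing the geometric series for each $h$ gives
$$\mathbb E\rho^\ell\le2\rho\le3,\qquad\mathbb E\,\ell\rho^\ell\le4\rho T\le6T.\tag{11}$$

Let $g_j=F(\hat z_j)$ for $j\ge0$, and let $\mathbb E_j$ denote expectation conditional on all draws of iterations $s<j$. These draws determine $g_j$ and the vector $z_j$ defined by (4). By the choice of $p$,
$$\mathbb E_jd_j=g_j,\qquad\mathbb E_j\|d_j\|^2\le2N\|g_j\|^2,\qquad\mathbb E_j\|d_j\|_Q^2\le2NL^2\|g_j\|^2.\tag{12}$$

Fix $J$. For sequences of random vectors define
$$\langle f,f'\rangle_\rho=\sum_{j=0}^{J-1}\rho^j\,\mathbb E\langle f_j,f'_j\rangle,\qquad\|f\|_\rho^2=\langle f,f\rangle_\rho.$$
All the norms below are finite, because finitely many iterations keep the iterates in a bounded set. Unless stated otherwise, sequences are zero at negative indices. In particular, $g_j=0$ for $j<0$.

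We use the shift $(Sf)_j=f_{j-1}$ and the commuting operators
$$\Delta_k=I-S^k,\qquad M_h=\frac1h\sum_{k=0}^{h-1}S^k,\qquad P_h=\frac1h\sum_{k\ge0}\Big(1-\frac1h\Big)^kS^k.$$
The main step is to show that the long-time average $P_Tg$ carries a constant fraction of the norm of $g$, apart from an initial term. We begin with properties of these operators.

**Lemma 5.** *For integers $1\le h,k\le T$ and every sequence $f$:*

1. $\|S^kf\|_\rho\lesssim\|f\|_\rho$ *and* $\langle\Delta_1f,f\rangle_\rho\ge-\frac{\rho-1}2\|f\|_\rho^2$.
2. $\langle f,P_hf\rangle_\rho\ge\frac12\|P_hf\|_\rho^2$ *and* $\|P_hf\|_\rho\le2\|f\|_\rho$.
3. $\|M_hf\|_\rho\lesssim\|P_hf\|_\rho$.
4. $h\|P_h\Delta_kf\|_\rho\lesssim k\|f\|_\rho$.

*Proof.* For all $k\ge0$ we have $\|S^kf\|_\rho^2\le\rho^k\|f\|_\rho^2$. Together with $\langle f_j-f_{j-1},f_j\rangle\ge\frac12(\|f_j\|^2-\|f_{j-1}\|^2)$, this proves part 1.

The recursion for $P_h$ can be written as
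$$f=P_hf+(h-1)\Delta_1P_hf.$$
Take the inner product with $P_hf$ and use part 1 and (10). This gives the first claim of part 2, and the second follows by Cauchy–Schwarz.

Applying $M_h$ to the same identity gives $M_hf=(M_h+\frac{h-1}h\Delta_h)P_hf$, which proves part 3. Part 4 follows from $h\Delta_1P_h=I-SP_h$ and $\Delta_k=kM_k\Delta_1$. ∎

Next we separate the effects of delay and sampling. Define the idealized coefficients
$$w^\circ_{j,s}=2\cdot\mathbf 1[j\ge s]-\mathbf 1[j\ge s+\ell(s)].$$
For $j\ge s$ their mean is $1+\sum_hq_h(1-1/h)^{j-s}$. Hence (5) becomes
$$\hat z_j=\bar z_j+\beta_j+\xi_j,$$
where
$$\bar z_j=z_0-\gamma\sum_{s\le j}g_s-v_j,\qquad v=\gamma\sum_{h\in\mathcal H}q_hhP_hg,$$
$$\beta_j=-\gamma\sum_s\mathbb E[w_{j,s}-w^\circ_{j,s}]\,g_s,\qquad\xi_j=-\gamma\sum_s\big(w_{j,s}d_s-\mathbb E[w_{j,s}]\,g_s\big).$$
For $j<0$ we set $\hat z_j=\bar z_j=z_0$, which agrees with these formulas. It follows that
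$$-\Delta_k\bar z=\gamma kM_kg+\gamma\sum_{h'\in\mathcal H}q_{h'}h'P_{h'}\Delta_kg.\tag{13}$$
Finally, put $r_j=\hat z_j-z_j+v_j$ for $j\ge0$.

**Lemma 6.** *For $h\in\mathcal H$ and $1\le k\le h$,*
$$\|v\|_\rho\lesssim\gamma T\|g\|_\rho,\qquad\|\Delta_k\bar z\|_\rho\lesssim\gamma h\|g\|_\rho,\qquad\|\beta\|_\rho\lesssim\gamma\tau\|g\|_\rho,$$
$$\|Q^{1/2}\Delta_k\xi\|_\rho\lesssim c\sqrt{h/T}\,\|g\|_\rho,\qquad\|r\|_\rho\lesssim\sqrt c\,\gamma T\|g\|_\rho.$$

*Proof.* The first two bounds follow from Lemma 5, (13), and $\sum_hq_h=1$.

By (6),
$$|w_{j,s}-w^\circ_{j,s}|\le2\cdot\mathbf 1[0\le j-s\le\tau]+\mathbf 1[\ell(s)\le j-s\le\ell(s)+\tau].$$
Let $\pi_{j-s}$ be the expectation of the right side. Then $\|\beta_j\|\le\gamma\sum_{t\ge0}\pi_t\|g_{j-t}\|$, and (11) gives
$$\sum_t\pi_t\rho^{t/2}\le(\tau+1)\rho^\tau(2+\mathbb E\rho^\ell)\lesssim\tau.$$
The triangle inequality now proves the bound on $\beta$.

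For the last two bounds, let $\chi_{j,s}$ be bounded coefficients that depend only on $(j,s,\ell(s))$ and vanish for $j\le s$. Put
$$Y_j=\sum_s\big(\chi_{j,s}d_s-\mathbb E[\chi_{j,s}]\,g_s\big).$$
For fixed $j$, the summands are martingale differences in $s$. Suppose that $B\succeq0$ and $\mathbb E_s\|d_s\|_B^2\le W\|g_s\|^2$. Since $\ell(s)$ is independent of $d_s$,
$$\mathbb E\|Y_j\|_B^2\le W\sum_s\mathbb E[\chi_{j,s}^2]\,\mathbb E\|g_s\|^2.$$
Multiplying by $\rho^j$ and summing gives
$$\|B^{1/2}Y\|_\rho^2\le W\Big(\sup_s\mathbb E\sum_{j>s}\rho^{j-s}\chi_{j,s}^2\Big)\|g\|_\rho^2.\tag{14}$$

First take $\chi_{j,s}=w_{j,s}-w_{j-k,s}$, so that $\Delta_k\xi=-\gamma Y$. These coefficients have absolute value at most 3. They vanish unless $j-s$ lies in $[1,k+\tau]$ or in $[\ell(s)+1,\ell(s)+k+\tau]$. By (11), the supremum in (14) is $\lesssim h$. With $B=Q$, (12) and (10) give
$$\|Q^{1/2}\Delta_k\xi\|_\rho^2\lesssim\gamma^2NL^2h\|g\|_\rho^2\le c^2(h/T)\|g\|_\rho^2.$$

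Now take $\chi_{j,s}=w_{j,s}-\mathbf 1[j>s]$. The definitions give $r=\beta-\gamma g-\gamma Y$. Here $|\chi_{j,s}|\le2$, and $\chi_{j,s}=0$ for $j-s>\ell(s)+\tau$. By (11), the supremum in (14) is $\lesssim T$. With $B=I$ we obtain
$$\|r\|_\rho\lesssim\gamma(\tau+\sqrt{NT})\|g\|_\rho\lesssim\sqrt c\,\gamma T\|g\|_\rho.\qquad∎$$

**Lemma 7.** *Let $\varphi=\sqrt T\|F(z_0)\|$. There are absolute constants $c_1,C_1>0$ such that, whenever $c\le c_1$,*
$$\|g\|_\rho\le C_1\big(\|P_Tg\|_\rho+\varphi\big).$$

*Proof.* Since $M_h-M_{2h}=\frac12M_h\Delta_h$, we have
$$g=M_Tg+\frac12\sum_{h\in\mathcal H,\ h<T}M_h\Delta_hg+(I-M_{h_0})g.\tag{15}$$
We bound the last term using Lipschitz continuity and the middle terms using monotonicity.

Put $E=c\|g\|_\rho+\varphi$. Fix $h\in\mathcal H$ and $1\le k\le h$, and for $j\ge0$ define
$$D=\Delta_k(\bar z+\beta),\qquad G_j=F(\hat z_{j-k}+D_j)-F(\hat z_{j-k}).$$
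Assumption 1 gives, on every sample path,
$$\langle G_j,D_j\rangle\ge0,\qquad\|G_j\|\le\Lambda\|D_j\|.\tag{16}$$
Because $\hat z_{j-k}+D_j=\hat z_j-(\Delta_k\xi)_j$, we also have
$$(\Delta_kg)_j-G_j=F(\hat z_j)-F\big(\hat z_j-(\Delta_k\xi)_j\big)+\mathbf 1[j<k]\,F(z_0).$$
Assumption 1(b), Lemma 6, and $\tau\le h$ therefore yield
$$\|\Delta_kg-G\|_\rho\lesssim\sqrt{h/T}\,E,\qquad\|D\|_\rho\lesssim\gamma h\|g\|_\rho.\tag{17}$$

*The last term of (15).* Take $h=h_0$. From (16), (17) and (10),
$$\|\Delta_kg\|_\rho\lesssim\gamma h_0\Lambda\|g\|_\rho+E\lesssim E.$$
Since $I-M_{h_0}=h_0^{-1}\sum_{k=1}^{h_0-1}\Delta_k$, it follows that
$$\|(I-M_{h_0})g\|_\rho\lesssim E.\tag{18}$$

*The middle terms.* Take $k=h$. We have $\Delta_h\bar z=D-\Delta_h\beta$, so (16), (17) and Lemma 6 give
$$\begin{aligned}-\langle\Delta_hg,\Delta_h\bar z\rangle_\rho&\le\|\Delta_hg-G\|_\rho\|D\|_\rho+\|\Delta_hg\|_\rho\|\Delta_h\beta\|_\rho\\&\lesssim\gamma h\sqrt{h/T}\,E\|g\|_\rho+\gamma\tau\|g\|_\rho^2.\end{aligned}\tag{19}$$

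To bound the same quantity from below, insert (13). By Lemma 5(2), each term of the sum over $h'$ contributes a nonnegative amount, and we keep only $h'=h$. For the first term of (13), apply Lemma 5(1) to $f=hM_hg$, which satisfies $\Delta_1f=\Delta_hg$. The result is
$$-\langle\Delta_hg,\Delta_h\bar z\rangle_\rho\ge\frac{\gamma q_hh}2\|P_h\Delta_hg\|_\rho^2-\frac{\gamma(\rho-1)h^2}2\|M_hg\|_\rho^2.\tag{20}$$

By (10), $(\rho-1)h\le c\sqrt{h/T}$ and $\tau/h\le ch_0/h$. Combining (19) and (20) and dividing by $\gamma h$ gives
$$q_h\|P_h\Delta_hg\|_\rho^2\lesssim\Big(\sqrt{\frac hT}+\frac{h_0}h\Big)E\|g\|_\rho\le Z^2q_h^2\,E\|g\|_\rho.$$
The last inequality is the reason for the choice (3). By Lemma 5(3),
$$\|M_h\Delta_hg\|_\rho\lesssim\sqrt{q_h}\sqrt{E\|g\|_\rho}.\tag{21}$$

*Summation.* We have $\sum_h\sqrt{q_h}\le\sum_h[(h/T)^{1/8}+(h_0/h)^{1/8}]\lesssim1$. Substitute (18) and (21) into (15), and apply Lemma 5(3) to $M_Tg$. For an absolute constant $C$,
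$$\|g\|_\rho\le C\Big(\|P_Tg\|_\rho+\sqrt c\,\|g\|_\rho+\sqrt{\varphi\|g\|_\rho}+\varphi\Big).$$
Choose $c_1$ so that $C\sqrt{c_1}\le1/4$, and use $C\sqrt{\varphi\|g\|_\rho}\le\frac14\|g\|_\rho+C^2\varphi$. Rearranging proves the lemma. ∎

We now complete the proof of Theorem 1. Let $V_j=\mathbb E\|z_j-z^*\|_H^2$. From $z_{j+1}=z_j-\gamma d_j$, (12), and $H\preceq I$,
$$V_{j+1}-V_j\le-2\gamma\,\mathbb E\langle g_j,H(z_j-z^*)\rangle+2N\gamma^2\,\mathbb E\|g_j\|^2.$$
Multiply by $\rho^j$, sum over $0\le j<J$, and use $N\le cT$:
$$\rho^{J-1}V_J-V_0\le(\rho-1)\sum_{j<J}\rho^jV_j-2\gamma\langle g,H(z-z^*)\rangle_\rho+2c\gamma^2T\|g\|_\rho^2.\tag{22}$$

Put $X=\|H^{1/2}(\hat z-z^*)\|_\rho^2$, and recall that $z_j=\hat z_j+v_j-r_j$. Lemma 6 and (10) give
$$(\rho-1)\sum_{j<J}\rho^jV_j\le2(\rho-1)\big(X+\|v-r\|_\rho^2\big)\le\gamma\sigma X+Cc\gamma^2T\|g\|_\rho^2.\tag{23}$$

Next apply Lemma 5(2) to $H^{1/2}g$, and keep only the term $h=T$ of $v$. Each $(P_Tg)_j$ lies in the span of the values of $F$, and $q_T\ge1/13$. Hence
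$$\langle g,Hv\rangle_\rho\ge\frac{\gamma q_TT}2\|H^{1/2}P_Tg\|_\rho^2\ge\frac{\gamma T}{78}\|P_Tg\|_\rho^2.$$
Assumption 1(c) at the points $\hat z_j$ and the bound on $r$ now give
$$\langle g,H(z-z^*)\rangle_\rho\ge\sigma X+\frac{\gamma T}{78}\|P_Tg\|_\rho^2-C\sqrt c\,\gamma T\|g\|_\rho^2.\tag{24}$$

Substitute (23) and (24) into (22), and drop the term $-\gamma\sigma X$. For an absolute constant $C_2$,
$$\rho^{J-1}V_J-V_0\le\gamma^2T\Big(C_2\sqrt c\,\|g\|_\rho^2-\frac1{39}\|P_Tg\|_\rho^2\Big).$$
Fix $c\le\min\{c_1,1/2\}$ so that $2C_1^2C_2\sqrt c\le1/39$. By Lemma 7, the right side is at most
$$\gamma^2T\varphi^2=\gamma^2T^2\|F(z_0)\|^2\le\|F(z_0)\|^2/L^2.$$
This proves (8). ∎

### Proof of Corollary 2

Put $x^*=A^+b$ and $y^*=(Ax^*-b)/\zeta$. Then $F(z)=\tilde A(z-z^*)$, where
$$\tilde A=\begin{bmatrix}0&A^T\\-A&\zeta I\end{bmatrix}.$$
The symmetric part of $\tilde A$ is positive semidefinite, so Assumption 1(a) holds.

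For (b), take $Q=\tilde A^T\tilde A+\zeta^2\operatorname{diag}(I_n,0)$. It has the stated diagonal, and $\operatorname{tr}Q=2\|A\|_F^2+N\zeta^2$. Therefore
$$L\ge\zeta,\qquad NL\le\sqrt{2N}\|A\|_F+N\zeta,\qquad\Lambda^2\le(\|A\|+\zeta)^2+\zeta^2\le5\lambda_{\max},$$
and the stated $\gamma$ satisfies (7).

For (c), let
$$H=\frac23\begin{bmatrix}A^+A&-\frac\zeta2A^+\\-\frac\zeta2(A^+)^T&I\end{bmatrix}.$$
This matrix vanishes on $\operatorname{null}(A)\times\{0\}$. The orthogonal complement of that space is $\operatorname{range}(A^T)\times\mathbb R^m$, which contains all values of $F$. On the complement, the eigenvalues of $H$ lie in $[1/3,1]$, because $\|\zeta A^+\|\le1$. Direct multiplication gives
$$\tfrac12(H\tilde A+\tilde A^TH)=\frac\zeta2H+\frac\zeta3\begin{bmatrix}0&0\\0&I-AA^+\end{bmatrix}\succeq\frac\zeta2H.$$
Thus (c) holds with $\sigma=\zeta/2\le L$.

The same eigenvalue bounds show that $\operatorname{dist}(x,X^*)^2=\|A^+A(x-x^*)\|^2\le3\|z-z^*\|_H^2$. At $z_0=0$,
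$$\|z^*\|_H^2+\frac{\|F(0)\|^2}{L^2}\le\frac{\|Ax^*\|^2+\|Ax^*-b\|^2+\|b\|^2}{\zeta^2}=\frac{2\|b\|^2}{\zeta^2}.$$
Substituting these bounds into (8) proves (9). ∎

### Proof of Theorem 3

Since $\gamma\zeta\le1$, we have $\log(1+\gamma\zeta/4)\ge\gamma\zeta/8$. For the stated $J$, the right side of (9) is therefore at most $\eta\epsilon$. The claim follows from Markov's inequality. ∎

### Proof of Theorem 4

We use the standard argument that information travels slowly along a chain; compare Lee and Sidford [2013]. Let $\lambda\ge12\zeta$, and let $\Pi$ be the cyclic shift on $\mathbb R^k$, so that $(\Pi x)_t=x_{t-1}$. Set
$$A=\big((\zeta+\lambda)I_k-\lambda\Pi\big)\oplus\zeta I_{n-k},\qquad b=e_1.$$
The matrix $A$ is normal, its smallest singular value is $\zeta$, and $\|A\|\le3\lambda$. The solution vanishes beyond index $k$, and for $t\le k$ it satisfies $x_t^*=\theta^{t-1}x_1^*$, where $\theta=\lambda/(\lambda+\zeta)\ge e^{-\zeta/\lambda}$.

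The component of the graph containing row 1 is a cycle of length $2k$. Let $K_j$ be the greatest distance from row 1 to an active vertex after $j$ iterations. All columns $t$ with $K_J<t\le k-K_J$ are inactive. Hence, when $K_J\le k/2$,
$$\frac{\|x-x^*\|^2}{\|x^*\|^2}\ge\theta^{2K_J}-\theta^{2(k-K_J)}.$$

Put $K^*=\frac\lambda{8\zeta}\log\frac1\epsilon$, which is at least 4. Suppose that $\mathbb EK_J\le K^*$. Then $K_J\le2K^*$ with probability at least $1/2$. On this event the displayed ratio is at least $\sqrt\epsilon/2$, provided $k$ is large enough in terms of $\lambda/\zeta$ and $\epsilon$. Its expectation is then at least $\sqrt\epsilon/4>\epsilon$. Reaching accuracy $\epsilon$ therefore requires
$$\mathbb EK_J>K^*.\tag{25}$$

*First instance.* Take $k=n$ and $\lambda=\bar L/3$. Then $\|A\|\le\bar L$, so the norm conditions hold. An iteration increases $K_j$ by at most 2, and only if it draws a vertex at distance $K_j$ or $K_j+1$. There are at most four such vertices. Each has probability at most $1/n$, since all rows and all columns have equal norms. Thus $\mathbb EK_J\le8J/n$, and (25) gives $J=\Omega(n\bar L\zeta^{-1}\log(1/\epsilon))$.

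*Second instance.* Take $k=\lfloor n\bar L^2/(2\bar\Lambda^2)\rfloor$ and $\lambda=\bar\Lambda/3$. Then $\|A\|\le\bar\Lambda$ and $\|A\|_F^2\le k\bar\Lambda^2+n\zeta^2\le n\bar L^2$. Under delay $\tau$,
$$K_{j+1}\le\max\{K_j,\ K_{j-\tau}+2\},$$
with $K_j=0$ for $j\le0$. By induction, $K_J\le2\lceil J/(\tau+1)\rceil$. Since $K^*\ge4$, (25) gives $J\ge(\tau+1)K^*/4=\Omega(\tau\bar\Lambda\zeta^{-1}\log(1/\epsilon))$.

Use the first instance if $n\bar L\ge\tau\bar\Lambda$, and the second otherwise. ∎
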